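# Learning of Symbolic Weighted Finite Automata with Polynomial Guards from a Static Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of symbolic weighted finite automata with polynomial guards from labeled random strings, without queries. The target has $n$ states and absolute value at most 1 on all strings of length $L$. Letters are independent and uniform, labels may carry independent centered noise of bounded sixth moment, and the goal is root mean squared error $\varepsilon$.

For letters from the complex unit disk, we give a spectral algorithm that runs in time polynomial in $n$, $L$ and $1/\varepsilon$, whatever the degree of the guards. It needs no assumption of genericity, mixing or conditioning.

For letters from a real interval, guards of fixed degree $k$ and constant $\varepsilon$, time $\exp(O(L^{1-1/k}\log L))$ suffices. For $k\ge2$, statistical query algorithms need $\exp(\Omega(L^{1-1/k}))$ on automata with $O(L)$ states. Even for $k=1$, they cannot be polynomial in $n$, $L$ and $1/\varepsilon$. Under the learning with errors assumption, no polynomial-time algorithm handles real quadratic guards with slightly noisy labels.

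## Chapter 1. Introduction

This paper asks when symbolic weighted finite automata (SWFAs) can be learned from a static dataset. An SWFA is a weighted automaton whose edges carry functions of the input letter, called guards. With polynomial guards, it is a recurrent model of numerical sequences whose transition matrix depends polynomially on the current input.

Suzuki et al. [22] extended the query learning of Angluin [2] to SWFAs. Suzuki's thesis [21] added a spectral algorithm and used it to approximate recurrent neural networks by SWFAs with polynomial guards. That algorithm needs the labels of nearly all strings obtained by recombining given prefixes, letters and suffixes. The thesis reports a considerable loss of accuracy when at most a tenth of them are missing, and it leaves static datasets and generalization bounds open. Over a continuous alphabet the difficulty is severe. Independent random strings share no nonempty prefix or suffix, so the data contain no recombinations at all.

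Over finite alphabets, learning automata from examples is cryptographically hard [14], even under the uniform distribution [11]. Positive results therefore restrict the problem. Balle and Mohri [5] combine matrix completion with the spectral method, and their generalization bound depends on a given set of prefixes and suffixes and on a singular value. Rabusseau et al. [18] learn automata with linear guards, with a sample bound exponential in the length of the strings needed to span the state space. Cheng [9] treats random automata. Among polynomials, efficient algorithms are known for sparse ones [1] and for those depending on few linear forms [8], in both cases at low degree. A small SWFA need have neither property.

We show that for bounded SWFAs with polynomial guards and uniformly random letters, the answer depends on the geometry of the alphabet. Our main result is a polynomial-time algorithm for letters from the complex unit disk (Corollary 4.2). It works for every such automaton, and its cost does not depend on the degree of the guards. If the target is an arbitrary bounded analytic function, its mean squared error is within $\varepsilon^2$ of that of the best $n$-state SWFA. The hypothesis is an acyclic SWFA of polynomial size, accurate at the sampled length. By comparison, estimating all low-order coefficients takes time $L^{O(\log(1/\varepsilon))}$, and methods that only correlate the labels with functions of the string cannot be polynomial (Section 4.4).

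The main new tool is a matrix inequality (Theorem 3.4). Over the disk, the *squared moduli* of the labels determine a matrix that dominates the Gram matrix of a Hankel block, has few large eigenvalues, and can be estimated in any chosen directions. The use of squared labels comes from Andoni et al. [1], who search for individual monomials. Our inequality lets us search for subspaces. The left-to-right sweep around it follows tensor-train decomposition [17] and the tomography of matrix product states [10], whose agnostic version is due to Bakshi et al. [4]. Those algorithms receive the tensor itself or quantum copies of it. The tensor-product form of our estimator resembles classical shadows [12].

We also investigate real letters, the setting of the experiments in [21]. We prove that a bounded polynomial in $L$ real variables, of fixed degree $k$ in each, is concentrated on terms involving $O(L^{1-1/k})$ variables (Theorem 3.7). This gives a subexponential algorithm. For $k\ge 2$, we prove that the exponent $1-1/k$ is optimal for statistical query algorithms. For $k=1$, we prove that no such algorithm is polynomial in $n$, $L$ and $1/\varepsilon$. Our algorithm for the disk can be run with statistical queries, so in that model the separation between complex and real letters is unconditional.

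## Chapter 2. Preliminaries

### 2.1 Automata and Datasets

An SWFA over an alphabet $\Sigma$ consists of a finite state set $Q$, vectors $\vec\alpha,\vec\beta\in\mathbb C^Q$, and a matrix $\Delta$ of guards $\Delta[q,q']\colon\Sigma\to\mathbb C$. Write $\Delta_x$ for the value of $\Delta$ at the letter $x$. The automaton represents the series
$$f(x_1\cdots x_L)=\vec\alpha^\top\Delta_{x_1}\cdots\Delta_{x_L}\vec\beta .$$
Our alphabet is either the disk $\mathbb D=\{x\in\mathbb C:|x|\le1\}$ or the interval $[-1,1]$, with the uniform distribution. Over the interval, all weights and labels are real.

We fix a length $L$ and regard a series as a function on $\Sigma^L$. We call it *bounded* if $|f|\le1$ on $\Sigma^L$. A *static dataset* consists of independent examples $(w,y)$, where $w$ is uniform on $\Sigma^L$ and $y=f(w)+\xi$. The noise $\xi$ is independent of $w$, with $\mathbb E\xi=0$ and $\mathbb E|\xi|^6\le1$. It may be zero. The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,1)$.

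In upper bounds we count arithmetic operations, and we charge polynomial cost for the eigendecomposition of a Hermitian matrix.

### 2.2 Notation

We write $\langle f,g\rangle=\mathbb E[f\bar g]$ and $\|f\|^2=\langle f,f\rangle$. Thus $\|f-h\|$ is the root mean squared error of $h$. For matrices, $X^*$ is the conjugate transpose, $\|X\|_F$ is the Frobenius norm, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. Replacing one factor at a time shows that
$$X\succeq Y\succeq0\quad\Longrightarrow\quad X^{\otimes t}\succeq Y^{\otimes t}.\tag{2.1}$$

Let $e_0=1,e_1,e_2,\dots$ be the orthonormal polynomials of the alphabet. On the disk, $e_a(x)=\sqrt{a+1}\,x^a$. On the interval, they are the normalized Legendre polynomials. For an *index string* $r=a_1\cdots a_t\in\mathbb N^t$, let
$$e_r(x_1\cdots x_t)=\prod_i e_{a_i}(x_i),\qquad \omega(r)=\prod_i(a_i+1).$$
We call $\omega(r)$ the *grade* of $r$, and write $|r|_0$ for the number of nonzero entries of $r$. The coefficients of $f$ are $\hat f(r)=\langle f,e_r\rangle$. We identify a vector $u$ indexed by $\mathbb N^t$ with the function $\sum_p u[p]e_p$. A function on $\mathbb D^L$ is *analytic* if it is an $L^2$ limit of polynomials in $x_1,\dots,x_L$.

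## Chapter 3. Power Series over Continuous Alphabets

### 3.1 Hankel Blocks of Coefficients

For $0\le t\le L$, define
$$\mathbf H^f_t[p,s]=\hat f(ps)\qquad(p\in\mathbb N^t,\ s\in\mathbb N^{L-t}).$$

**Lemma 3.1.** *Let $g$ be represented by an $n$-state SWFA with square-integrable guards. Then $\mathbf H^g_t$ has rank at most $n$ and nuclear norm at most $\sqrt n\,\|g\|$.*

*Proof:* Put $\hat\Delta_a=\mathbb E[\Delta_x\overline{e_a(x)}]$. Since the letters are independent, $\hat g(a_1\cdots a_L)=\vec\alpha^\top\hat\Delta_{a_1}\cdots\hat\Delta_{a_L}\vec\beta$. Hence $\mathbf H_t^g$ factors through $\mathbb C^n$. Its Frobenius norm is at most $\|g\|$ by Bessel's inequality. ■

A spectral algorithm wants the large left singular directions of $\mathbf H^f_t$. Each entry of this matrix can be estimated from a dataset. However, the Gram matrix $\mathbf H^f_t(\mathbf H^f_t)^*$ is a sum over too many columns. The next section provides a substitute for it.

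### 3.2 Complex Letters

In this section $\Sigma=\mathbb D$.

**Definition 3.2.** For $x\in\mathbb D$, let $\varphi(x)$ be the Hermitian matrix indexed by $\mathbb N$ whose only nonzero entries are, for $a\ge1$,
$$\varphi[0,0]=1,\qquad \varphi[a,0]=\overline{e_a(x)},\qquad \varphi[0,a]=e_a(x),\qquad \varphi[a,a]=2(a+1)^3(2|x|^2-1).$$
For $w=x_1\cdots x_L$, let $\Phi_t(w)=\varphi(x_1)\otimes\cdots\otimes\varphi(x_t)$.

We will twice use the bound $\sum_{a\ge1}(a+1)^{-2}=\pi^2/6-1<2/3$.

**Lemma 3.3.** *For univariate polynomials $g_0,g_1,\dots$, of which finitely many are nonzero,*
$$\sum_{a,b}\mathbb E\big[\varphi[a,b]\,g_a\bar g_b\big]\ \ge\ \Big|\sum_a\langle g_a,e_a\rangle\Big|^2 .$$

*Proof:* Put $g_a^\circ=g_a-g_a(0)$ and $v=\sum_{a\ge1}\bar e_ag^\circ_a$. The mean of a polynomial over the disk is its value at 0, so $\mathbb E[e_ag_0]=0$ for $a\ge1$. The left-hand side therefore equals
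$$\|g_0\|^2+2\operatorname{Re}\langle v,g_0\rangle+\sum_{a\ge1}2(a+1)^3\,\mathbb E\big[(2|x|^2-1)|g_a|^2\big].\tag{3.1}$$
By rotation invariance and $\mathbb E|x|^{2c}=1/(c+1)$,
$$\mathbb E\big[(2|x|^2-1)|g_a|^2\big]=\sum_c\frac c{c+2}\,|\langle g_a,e_c\rangle|^2\ge\frac13\|g_a^\circ\|^2 .$$
On the other hand, $|e_a|\le\sqrt{a+1}$ and the Cauchy–Schwarz inequality give
$$\|v\|^2\le\Big(\sum_{a\ge1}\sqrt{a+1}\,\|g_a^\circ\|\Big)^2\le\frac23\sum_{a\ge1}(a+1)^3\|g_a^\circ\|^2 .$$
Thus the last sum in (3.1) is at least $\|v\|^2$, and (3.1) is at least $\|g_0+v\|^2\ge|\mathbb E[g_0+v]|^2$. Finally, $\mathbb E[g_0+v]=\sum_a\langle g_a,e_a\rangle$. ■

**Theorem 3.4.** *Let $f$ be analytic and let $(w,y)$ be an example. For every finitely supported vector $u$ indexed by $\mathbb N^t$,*
$$u^*\,\mathbb E\big[|y|^2\Phi_t(w)\big]\,u\ \ge\ \|u^*\mathbf H_t^f\|^2 .$$

*Proof:* We have $\mathbb E[|y|^2\mid w]=|f(w)|^2+\mathbb E|\xi|^2$. The only nonzero entry of $\mathbb E\Phi_t$ is a 1 on the diagonal, so the noise contributes a nonnegative term. We may therefore assume $y=f(w)$. The function $u^*\Phi_tu$ is bounded by a constant, so both sides are continuous in $f\in L^2$. We may therefore also assume that $f$ is a polynomial, and restrict all indices to a finite range.

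Define a matrix $J$ and a vector $\iota$, both indexed by pairs, by
$$J[(a,c),(b,c')]=\mathbb E\big[\varphi[a,b]\,e_c\bar e_{c'}\big],\qquad \iota[(a,c)]=\begin{cases}1&a=c,\\0&a\ne c.\end{cases}$$
Expanding each $g_a$ in the basis $(e_c)$ shows that Lemma 3.3 says $J\succeq\iota\iota^\top$. By (2.1), every array $\zeta$ indexed by pairs of index strings of length $t$ satisfies
$$\sum_{p,r,p',r'}\zeta[p,r]\,\overline{\zeta[p',r']}\;\mathbb E\big[\Phi_t[p,p']\,e_r\bar e_{r'}\big]\ \ge\ \Big|\sum_p\zeta[p,p]\Big|^2 .$$
Write $f=\sum_sf_s(x_1\cdots x_t)\,e_s(x_{t+1}\cdots x_L)$ and take $\zeta[p,r]=\overline{u[p]}\hat f(rs)$. We obtain
$$\mathbb E\big[|f_s|^2\,u^*\Phi_tu\big]\ge\big|(u^*\mathbf H^f_t)[s]\big|^2 .$$
Now sum over $s$, using $\sum_s|f_s|^2=\mathbb E[|f|^2\mid x_1\cdots x_t]$. ■

The entries of $\Phi_t$ are products of $t$ random factors. Nevertheless, their linear combinations obey a bound that does not depend on $t$.

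**Lemma 3.5.** *Let $X$ be a matrix whose rows and columns are indexed by the strings in $\mathbb N^t$ of grade $j$. Then*
$$\Big\|\sum_{p,p'}X[p,p']\,\Phi_t[p,p']\Big\|\le j^4\|X\|_F .$$

*Proof:* Consider the linear map
$$T(Y)=\sum_{a,b}\frac{Y[a,b]\,\varphi[a,b]}{(a+1)^2(b+1)^2}$$
from matrices to $L^2(\mathbb D)$. The functions $1$, $e_a$, $\bar e_a$ ($a\ge1$) and $2|x|^2-1$ are mutually orthogonal, and the last has squared norm $1/3$. Hence
$$\|T(Y)\|^2=|Y[0,0]|^2+\sum_{a\ge1}\frac{|Y[a,0]|^2+|Y[0,a]|^2}{(a+1)^4}+\frac13\Big|\sum_{a\ge1}\frac{2Y[a,a]}{a+1}\Big|^2 .$$
The last term is at most $\frac89\sum_{a\ge1}|Y[a,a]|^2$. So $T$ is a contraction between Hilbert spaces, and so is $T^{\otimes t}$. The function in the statement is $j^4\,T^{\otimes t}(X)$. ■

For analytic $f$, let $f_{\le D}$ be the part of its expansion of grade at most $D$, and let $f_{>D}=f-f_{\le D}$.

**Lemma 3.6.** *If $f$ is analytic and bounded, then $\|f_{>D}\|^2\le1/D$.*

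*Proof:* The Taylor coefficient of $f$ with index $r$ is $\sqrt{\omega(r)}\hat f(r)$. Parseval's identity on tori of radius tending to 1 gives $\sum_r\omega(r)|\hat f(r)|^2\le1$. ■

### 3.3 Real Letters

In this section $\Sigma=[-1,1]$. Boundedness again limits the number of letters that interact, but the limit now depends on the degree.

**Theorem 3.7.** *Let $f$ be a real polynomial of degree at most $k\ge1$ in each variable, with $|f|\le1$ on $[-1,1]^L$. For every $\ell>0$,*
$$\sum_{|r|_0>d}\hat f(r)^2\le e^{-\ell},\qquad\text{where } d=64(k+1)^8L^{1-1/k}\ell^{1/k}.$$

*Proof:* Put $R=\frac12(L/\ell)^{1/(2k)}$. If $R<1$, then $d>L$ and the sum is empty. So assume $R\ge1$. Let $\mathbb E_R$ denote the mean over $[-R,R]$, and put
$$\gamma=\frac1{(2k+1)^2(2R)^{2k}}=\frac{\ell}{(2k+1)^2L}.$$

We first imitate a small mass on $[-R,R]$ by a positive measure on $[-1,1]$. Let $\nu$ have density
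$$1+\gamma\sum_{a=0}^{2k}(\mathbb E_Re_a)\,e_a(x)$$
with respect to the uniform distribution on $[-1,1]$. The Legendre polynomials satisfy $|e_a|\le\sqrt{2a+1}$ on $[-1,1]$ and $|e_a|\le\sqrt{2a+1}(2R)^a$ on $[-R,R]$. Since $\sum_{a\le2k}(2a+1)=(2k+1)^2$, the density is nonnegative. Every polynomial $g$ of degree at most $2k$ satisfies
$$\int g\,d\nu=\mathbb Eg+\gamma\,\mathbb E_Rg .$$
In particular, $\nu$ has mass $1+\gamma$.

Now let $g$ have degree at most $k$. Its Legendre expansion on $[-R,R]$ gives $\max_{[-R,R]}|g|\le(k+1)(\mathbb E_Rg^2)^{1/2}$. Markov's inequality for derivatives gives $\max_{[-R,R]}|g'|\le(k^2/R)\max_{[-R,R]}|g|$. Consequently,
$$\sum_{a\ge1}\hat g(a)^2\le\mathbb E(g-g(0))^2\le\max_{[-1,1]}|g'|^2\le\frac{(k+1)^6}{R^2}\,\mathbb E_Rg^2 .$$
Put $\kappa=\gamma R^2/(k+1)^6$, which is at most 1. We have shown that the Gram matrix of $e_0,\dots,e_k$ under $\nu$ dominates $\operatorname{diag}(1,1+\kappa,\dots,1+\kappa)$. By (2.1) and boundedness,
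$$\sum_r(1+\kappa)^{|r|_0}\hat f(r)^2\le\int f^2\,d\nu^{\otimes L}\le(1+\gamma)^L\le e^{\ell}.$$
Finally, $\kappa\ge(\ell/L)^{1-1/k}/(16(k+1)^8)$, so $(1+\kappa)^d\ge e^{\kappa d/2}\ge e^{2\ell}$. ■

## Chapter 4. Spectral Learning over Complex Letters

### 4.1 Problem Setup

Throughout this chapter $\Sigma=\mathbb D$. The target $f$ is analytic, but it need not be represented by an SWFA. We normalize the labels so that $\mathbb E|y|^6\le1$. The learner receives $L$, a number of states $n$, a grade bound $D$, and $\varepsilon,\delta$. It uses the parameters
$$\theta=\frac{\varepsilon^4}{48nL^2D^2},\qquad W=\frac{D^9}{\theta^2},\qquad B=\frac{2D^4}{\theta},\qquad N=\Big\lceil\frac{8LW^3B^4}{\delta}\Big\rceil ,$$
and it splits its dataset into $L+1$ batches of $N$ examples.

### 4.2 Spectral Learning Algorithm

Algorithm 1 builds an acyclic SWFA with layers $Q_0,\dots,Q_L$. For $q\in Q_t$, let $u_q(w)$ be the total weight of the paths from the initial state to $q$ on the first $t$ letters of $w$. The polynomials $u_q$ in one layer will be orthonormal, and each will involve index strings of a single grade $\omega(q)$.

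To build layer $t$, the algorithm considers the *candidates* $u_q\,e_a(x_t)$ with $q\in Q_{t-1}$. It estimates the matrix of Theorem 3.4 on the candidates of each grade. The eigenvectors with large eigenvalues become the new states.

The coefficient vectors $u_q$ are too long to store. The algorithm only needs the values $u_q(w)$, which it gets by running the automaton, and the matrices
$$\Psi_t(w)[q,q']=u_q^*\,\Phi_t(w)\,u_{q'}\qquad(q,q'\in Q_t).$$
Let $V_t$ have as its columns the eigenvectors chosen in layer $t$, padded with zeros to the index set $Q_{t-1}\times\{0,\dots,D-1\}$. Then
$$\Psi_0=1,\qquad\Psi_t(w)=V_t^*\big(\Psi_{t-1}(w)\otimes\varphi(x_t)\big)V_t,\tag{4.1}$$
where $\varphi$ is restricted to indices below $D$.

**Algorithm 1:** Spectral learning from a static dataset

```
   Input: n, L, D, ε, δ, and L+1 batches of N examples
   Output: an SWFA with polynomial guards
1  replace every label y with |y| > B by 0;
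2  Q_0 ← {q_0};  ω(q_0) ← 1;
3  for t = 1, ..., L do
4      Q_t ← ∅;
5      for j = 1, ..., D do
6          C ← {(q,a) : q ∈ Q_{t-1}, ω(q)(a+1) = j};
7          for (q,a), (q',b) ∈ C, let M̂[(q,a),(q',b)] be the mean
               over batch t of |y|² Ψ_{t-1}(w)[q,q'] φ(x_t)[a,b];
8          for each v in an orthonormal eigenbasis of M̂
               whose eigenvalue exceeds 2θ do
9              add a new state q* to Q_t, with ω(q*) ← j;
10             Δ[q,q*] ← v[(q,a)]·e_a for every (q,a) ∈ C;
11     if |Q_t| > W then return the zero SWFA;
12 α[q_0] ← 1;
13 for q ∈ Q_L, let β[q] be the mean of y·conj(u_q(w)) over batch L+1;
14 return the SWFA, with all other weights and guards equal to 0;
```

### 4.3 Correctness and Complexity

**Theorem 4.1.** *Let $f$ be analytic on $\mathbb D^L$, and let $\mathbb E|y|^6\le1$. Algorithm 1 uses time and examples polynomial in $n,L,D,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, the series $h$ of its output satisfies*
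$$\|f-h\|^2\le\|f-g\|^2+\|f_{>D}\|^2+\varepsilon^2$$
*for every $g$ represented by an $n$-state SWFA with square-integrable guards.*

*Proof:* The bound on the cost follows from (4.1) and Line 11. By induction, the candidates of each layer are orthonormal, and so are the polynomials $u_q$ of each layer. Write $\tilde y$ for a label after Line 1.

First we bound the estimation errors. Condition on the batches before $t$, and suppose that $|Q_{t-1}|\le W$. Fix $j$. Each state yields at most one candidate of grade $j$, so $|C|\le W$. Let $M$ be the compression of $\mathbb E[|y|^2\Phi_t]$ to these candidates, and define $\tilde M$ in the same way from $\tilde y$. Pair these matrices with an arbitrary matrix of Frobenius norm 1, and apply Lemma 3.5 and the Cauchy–Schwarz inequality. This gives
$$\|M\|_F\le D^4(\mathbb E|y|^4)^{1/2}\le D^4,$$
$$\|M-\tilde M\|_F\le D^4\big(\mathbb E[|y|^4\,\mathbf 1_{|y|>B}]\big)^{1/2}\le D^4/B=\theta/2 .$$
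By Lemma 3.5 again, each quantity averaged in Line 7 has second moment at most $B^4D^8$. Hence $\mathbb E\|\hat M-\tilde M\|_F^2\le W^2B^4D^8/N$. By Markov's inequality,
$$\|\hat M-M\|_F\le\theta\tag{4.2}$$
except with probability at most $\delta/(2LD)$.

Under (4.2), $\hat M$ has no more eigenvalues above $2\theta$ than $M$ has above $\theta$. There are at most $D^8/\theta^2$ of the latter. Summing over $j$ gives $|Q_t|\le W$. So with probability at least $1-\delta/2$, (4.2) holds for all $t$ and $j$, and the algorithm never stops at Line 11. We assume this from now on.

Next we bound what the algorithm discards. Split the span of the candidates of grade $j$ in layer $t$ into the kept space $\mathcal K_{t,j}$ and its orthogonal complement $\mathcal N_{t,j}$. By Theorem 3.4 and (4.2),
$$\|u^*\mathbf H_t^f\|^2\le3\theta\qquad\text{for every unit vector }u\in\mathcal N_{t,j}.\tag{4.3}$$
Let $\mathcal S_{t,j}$ be the span of the $e_s$ with $s\in\mathbb N^{L-t}$ and $\omega(s)\le D/j$. Put $\mathcal Z_t=\bigoplus_j\mathcal K_{t,j}\otimes\mathcal S_{t,j}$, where layer 0 keeps only the constants. Then $\mathcal Z_0$ is the span of all $e_r$ of grade at most $D$, and $\mathcal Z_L$ is the span of the $u_q$ with $q\in Q_L$. Separating the first entry of each suffix index gives the orthogonal decomposition
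$$\mathcal Z_{t-1}=\mathcal Z_t\oplus\bigoplus_{j\le D}\mathcal N_{t,j}\otimes\mathcal S_{t,j}.$$

Let $h_0$ be the projection of $f$ onto $\mathcal Z_L$, and put $\rho=f_{\le D}-h_0$. Then $\rho$ is the sum of the projections of $f$ onto the $LD$ spaces $\mathcal N_{t,j}\otimes\mathcal S_{t,j}$. At position $t$, the Hankel block of such a projection arises from $\mathbf H^f_t$ by projecting the columns onto $\mathcal N_{t,j}$ and setting some of them to zero. By (4.3), it has operator norm at most $\sqrt{3\theta}$.

Now take any $g$ as in the statement. We may replace $g$ by its scalar multiple closest to $f$, so that $\|g\|\le\|f\|\le1$. Lemma 3.1 and the duality of the operator and nuclear norms give
$$|\langle\rho,g\rangle|\le LD\sqrt{3\theta n}=\varepsilon^2/4 .$$
Let $g_0$ be the projection of $g$ onto $\mathcal Z_0$. Since $\rho\in\mathcal Z_0$ and $\rho\perp h_0$,
$$\|f-g\|^2\ge\|\rho+(h_0-g_0)\|^2\ge\|\rho\|^2-2\operatorname{Re}\langle\rho,g\rangle\ge\|\rho\|^2-\varepsilon^2/2 .\tag{4.4}$$

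It remains to compare $h$ with $h_0$. Line 13 estimates the coordinates $\mathbb E[y\bar u_q]$ of $h_0$. By Bessel's inequality, the bias has norm at most $(\mathbb E|y-\tilde y|^2)^{1/2}\le B^{-2}$. The sampling error has expected squared norm at most $WB^2/N$, so its norm is at most $1/(2B)$ except with probability $\delta/2$. Thus $\|h-h_0\|^2\le B^{-2}\le\varepsilon^2/2$. The theorem follows from (4.4) and the orthogonal decomposition
$$f-h=f_{>D}+\rho+(h_0-h).\qquad\blacksquare$$

**Corollary 4.2.** *Let $f$ be bounded and analytic on $\mathbb D^L$. From a static dataset, in time polynomial in $n,L,1/\varepsilon,1/\delta$, one can compute an SWFA whose series $h$ satisfies*
$$\|f-h\|^2\le\inf_g\|f-g\|^2+\varepsilon^2$$
*with probability at least $1-\delta$. Here $g$ ranges over the $n$-state SWFAs with square-integrable guards. In particular, if the bounded series $f$ is represented by an $n$-state SWFA with polynomial guards of any degree, then $\|f-h\|\le\varepsilon$.*

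*Proof:* The labels $y/2$ have sixth moment at most 1. Apply Theorem 4.1 to them with $D=\lceil2/\varepsilon^2\rceil$ and accuracy $\varepsilon/3$, and double the output. By Lemma 3.6, the excess error is at most $\varepsilon^2/2+4\varepsilon^2/9$. ■

Boundedness can be traded for a bound on the total degree.

**Corollary 4.3.** *Let $f$ be represented on $\mathbb D^L$ by an $n$-state SWFA with polynomial guards. Suppose that $f$ has total degree at most $d$ and $\|f\|\le1$. Then $f$ can be learned to error $\varepsilon$, with probability at least $1-\delta$, from a static dataset in time $2^{O(d)}\operatorname{poly}(n,L,1/\varepsilon,1/\delta)$.*

*Proof:* Every index occurring in $f$ has grade at most $2^d$. Hence the monomial coefficients of $f$ have squared norm at most $2^d$. A monomial of degree at most $3d$ is an ordered product of three monomials in at most $27^d$ ways. The Cauchy–Schwarz inequality then gives $\mathbb E|f|^6=\|f^3\|^2\le27^d8^d=6^{3d}$. Divide the labels and $\varepsilon$ by $6^{d/2}+1$, and apply Theorem 4.1 with $D=2^d$. ■

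**Example 1.** Suppose that $\vec\alpha$ and $\vec\beta$ are unit vectors and that the polynomial matrix $\Delta_x$ has operator norm at most 1 on the disk. Then Corollary 4.2 applies. No strict contraction is required, so the automaton may remember its first letter until the end.

**Example 2.** Let $f$ be a product of $m$ normalized sums of the form $\sum_i\pm x_ix_{i+1}$, taken over $m$ consecutive blocks of equal length. It has an SWFA with $O(L)$ states and about $(L/m)^m$ monomials of equal size. Corollary 4.3 learns it in polynomial time for $m=O(\log L)$.

### 4.4 Discussion

The nonlinear use of the labels is necessary. Consider the $\binom Ld$ products of $d$ distinct letters. They are bounded and orthogonal, have norm $2^{-d/2}$, and have SWFAs with $L+1$ states. Suppose that a deterministic learner only sees correlations $\langle f,\chi\rangle$ with $\|\chi\|\le1$, up to an error $\tau$. By Bessel's inequality, the answer 0 excludes at most $\tau^{-2}$ of these targets. One hypothesis is within $\varepsilon=2^{-d/2-1}$ of at most one of them. So the learner needs at least $\tau^2(\binom Ld-1)$ correlations. For $d=\lceil\log_2L\rceil$ and inverse polynomial $\tau$, this is superpolynomial in $L$ and $1/\varepsilon$.

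Lemma 3.3 uses two properties of the disk. The modulus of a letter varies, and $\mathbb E[e_ag]=0$ for every polynomial $g$ and every $a\ge1$. The second property fails on the real line. The next chapter shows that the learning result fails with it.

## Chapter 5. Learning over Real Letters

### 5.1 Problem Setup

Throughout this chapter $\Sigma=[-1,1]$, and the target is a bounded SWFA with guards of degree at most $k$.

Our unconditional lower bounds are in the *statistical query (SQ)* model of Kearns [13]. The learner chooses a measurable function $\chi(w,y)\in[-1,1]$ and receives its mean up to an adversarial error $\tau$. We define the *cost* of $T$ queries to be $T/\tau^2$. Queries may depend on the label in any way.

Algorithm 1 has polynomial cost in this model. It only needs polynomially many means, to inverse polynomial accuracy, of functions with polynomially bounded second moments. Such functions can be truncated at a polynomial level.

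### 5.2 Learning Algorithm

Theorem 3.7 allows us to use the low-degree algorithm of Linial et al. [15].

**Theorem 5.1.** *Fix $k\ge1$. Bounded SWFAs over $[-1,1]$ with guards of degree at most $k$, and with any number of states, can be learned to error $\varepsilon$ with probability at least $1-\delta$ from a static dataset in time*
$$(2L)^{O(L^{1-1/k}\log^{1/k}(2/\varepsilon))}\cdot\operatorname{poly}(1/\varepsilon,1/\delta).$$

*Proof:* Take $d$ from Theorem 3.7 with $\ell=\ln(2/\varepsilon^2)$. There are $Z\le(kL+1)^d$ index strings $r\in\{0,\dots,k\}^L$ with $|r|_0\le d$. Estimate each $\hat f(r)$ by the mean of $y\,e_r(w)$ over $\lceil4Z/(\varepsilon^2\delta)\rceil$ examples. Each term has second moment at most 2. By Markov's inequality, the total squared estimation error is at most $\varepsilon^2/2$ with probability at least $1-\delta$. The omitted coefficients contribute at most $\varepsilon^2/2$. The resulting polynomial is represented by an SWFA with one path for each $r$. ■

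### 5.3 Statistical Query Lower Bounds

We use the variance argument for SQ lower bounds, which goes back to Blum et al. [6]. Our hard automata move a unit vector by letter-dependent orthogonal matrices, with secret orthogonal matrices in between.

Split $w$ into $d$ blocks $z_1,\dots,z_d$ of equal length, and let $K\ge2$. Suppose that each block $z$ has an amplitude $A(z)\in[0,1]$ and an orthogonal $K\times K$ matrix $U(z)$, such that
$$U(z)^\top U(z')+U(z')^\top U(z)=2c(z,z')\,I\tag{5.1}$$
for a scalar function $c$. Let $O=(O_0,\dots,O_d)$ consist of independent Haar-distributed orthogonal matrices. For a fixed unit vector $v_0$, put
$$v_O(w)=O_dU(z_d)O_{d-1}\cdots O_1U(z_1)O_0v_0,\qquad f_O(w)=v_O(w)[1]\prod_{i=1}^dA(z_i).$$
Each $f_O$ is bounded. For each $w$, the vector $v_O(w)$ is uniform on the sphere.

We recall some facts on spherical harmonics [3]. Let $Y_\ell(v)$ be the column vector of a real orthonormal basis of the harmonics of degree $\ell$ on the sphere in $\mathbb R^K$, and let $N_\ell$ be its dimension. For orthogonal $R$ we have $Y_\ell(Rv)=\pi_\ell(R)Y_\ell(v)$. The $\pi_\ell$ are inequivalent, absolutely irreducible orthogonal representations of the full orthogonal group. The addition formula says that
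$$Y_\ell(v)^\top Y_\ell(v')=N_\ell\,G_\ell(v^\top v'),$$
where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. For $K=2$, we have $G_\ell(\cos\vartheta)=\cos\ell\vartheta$. For $K\ge3$, Laplace's formula gives
$$G_\ell(c)=\mathbb E\big(c+i\sqrt{1-c^2}\,u[1]\big)^\ell,\tag{5.2}$$
where $u$ is uniform on the sphere in $\mathbb R^{K-1}$.

For independent random blocks $z$ and $z'$, define
$$\eta=\sup_{\ell\ge1}\big(\mathbb E\,G_\ell(c(z,z'))^2\big)^{d/2},\qquad \mu=\mathbb E_O\|f_O\|^2=\frac{(\mathbb EA^2)^d}{K}.$$

**Lemma 5.2.** *Suppose that an SQ algorithm learns every $f_O$ from noise-free labels to squared error at most $\mu/2$, with probability at least $2/3$. Then its cost is at least $2/(3\eta)-64/\mu^2$.*

*Proof:* We first show that
$$\mathbb E_O\big[Y_\ell(v_O(w))\,Y_{\ell'}(v_O(w'))^\top\big]=\begin{cases}\kappa_\ell(w,w')\,I&\ell=\ell',\\0&\ell\ne\ell',\end{cases}\tag{5.3}$$
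where $\kappa_\ell(w,w')=\prod_iG_\ell(c(z_i,z_i'))$.

For Haar-distributed $R$, Schur's lemma and the addition formula show that $\mathbb E[Y_\ell(Rv)Y_{\ell'}(Rv')^\top]$ equals $G_\ell(v^\top v')I$ if $\ell=\ell'$, and 0 otherwise. Applied to $O_d$, this settles the case $\ell\ne\ell'$.

For $\ell=\ell'$ we use induction on the blocks. After $O_0$, the expectation is $I$. Suppose that the current vectors $v,v'$ satisfy $\mathbb E[Y_\ell(v)Y_\ell(v')^\top]=\kappa I$, and let the next blocks be $z,z'$. Put $S=U(z')^\top U(z)$. By (5.1), $u^\top Su=c(z,z')$ for every unit vector $u$. Averaging over $u$ gives
$$\operatorname{tr}\pi_\ell(S)=\mathbb E_u\big[Y_\ell(u)^\top Y_\ell(Su)\big]=N_\ell\,G_\ell(c(z,z')).$$
Therefore
$$\mathbb E\,G_\ell(v'^\top Sv)=\frac1{N_\ell}\mathbb E\big[Y_\ell(v')^\top\pi_\ell(S)Y_\ell(v)\big]=\kappa\,G_\ell(c(z,z')).$$
Applying the next Haar matrix completes the inductive step and proves (5.3).

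Now fix a query $\chi$, and expand
$$\chi\Big(w,\ v[1]\prod_iA(z_i)\Big)=\sum_\ell\chi_\ell(w)^\top Y_\ell(v).$$
Since $v_O(w)$ is uniform for each $w$, the expansion still converges in $L^2$ after we substitute $v=v_O(w)$. By (5.3) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}_O\big(\mathbb E_w\chi(w,f_O(w))\big)=\sum_{\ell\ge1}\mathbb E_{w,w'}\big[\kappa_\ell(w,w')\,\chi_\ell(w)^\top\chi_\ell(w')\big]\le\eta\sum_{\ell\ge1}\mathbb E|\chi_\ell|^2\le\eta .\tag{5.4}$$

Let the oracle answer each query by its average over $O$ whenever that answer is valid. Fix the coins of the learner and consider the run in which all answers are these averages. Its queries and its output $h$ do not depend on $O$. By (5.4) and Chebyshev's inequality, it is the actual run except with probability $T\eta/\tau^2$.

We may clip $h$ to $[-1,1]$, since this does not increase its error. As $\mathbb E_Of_O(w)=0$, we have $\mathbb E_O\|h-f_O\|^2\ge\mu$. Applying (5.4) to $\chi=(h(w)-y)^2/4$ shows that $\|h-f_O\|^2\le\mu/2$ has probability at most $64\eta/\mu^2$. Hence $(T/\tau^2+64/\mu^2)\eta\ge2/3$. ■

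For $k\ge2$, we need a guard whose modulus is nearly constant while its phase varies. The maximally flat polynomials of Butterworth [7] have this property.

**Lemma 5.3.** *Let $\lambda=\frac14L^{-1/(2k)}$. There is a complex polynomial of degree $k$, written $A(x)e^{i\vartheta(x)}$ on $[-1,1]$, with the following properties.*

1. *$e^{-1/(16L)}\le A(x)^2\le1$ for all $x\in[-1,1]$.*
2. *For uniform $x$, the variable $\vartheta(x)$ has density at most $1/\Lambda$ and lies in an interval of length $4\Lambda$, where $\Lambda=\lambda/\sin(\pi/2k)$.*
3. *$|\mathbb E\,e^{ij\vartheta(x)}|\le1-\lambda^2/500$ for every integer $j\ne0$.*

*Proof:* Let $\zeta_1,\dots,\zeta_k$ be the roots of $u^{2k}+1$ in the upper half-plane. Take
$$(1+\lambda^{2k})^{-1/2}\prod_{a=1}^k(\lambda x-\zeta_a).$$
Its squared modulus is $(1+(\lambda x)^{2k})/(1+\lambda^{2k})$, which gives the first property.

A continuous choice of its argument satisfies
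$$\vartheta'(x)=\lambda\sum_a\frac{\operatorname{Im}\zeta_a}{|\lambda x-\zeta_a|^2}.$$
We have $\sum_a\operatorname{Im}\zeta_a=1/\sin(\pi/2k)$ and $3/4\le|\lambda x-\zeta_a|\le5/4$. Hence $\Lambda/2\le\vartheta'\le2\Lambda$, which gives the second property.

For the third, choose $\vartheta_0$ with $|\mathbb Ee^{ij\vartheta}|=\mathbb E\cos(j\vartheta-\vartheta_0)$. The values of $\vartheta$ for which $j\vartheta-\vartheta_0$ is within $\lambda/10$ of $2\pi\mathbb Z$ form intervals of length $\lambda/(5|j|)$. At most $2\Lambda|j|/\pi+2$ of them meet the range of $\vartheta$. Since $\Lambda\ge\lambda$, their total probability is at most $2\lambda/(5\pi)+2/5<1/2$. Thus
$$|\mathbb Ee^{ij\vartheta}|\le1-\tfrac12\big(1-\cos(\lambda/10)\big)\le1-\lambda^2/500.\qquad\blacksquare$$

**Theorem 5.4.** *Let $k\ge2$. Consider the bounded SWFAs over $[-1,1]$ with $2(L+1)$ states and guards of degree at most $k$. Every SQ algorithm that learns them to error $1/3$ with probability at least $2/3$ has cost $\exp(\Omega(L^{1-1/k}))$, even with noise-free labels.*

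*Proof:* Take blocks of one letter, $K=2$, and $A,\vartheta$ from Lemma 5.3. Let $U(x)$ be the rotation by $\vartheta(x)$. Then (5.1) holds with $c(x,x')=\cos(\vartheta(x)-\vartheta(x'))$. The entries of $A(x)U(x)$ are real polynomials of degree at most $k$. So each $f_O$ has an SWFA with two states per position. By Lemma 5.3, for every $\ell\ge1$,
$$\mathbb E\,G_\ell(c)^2=\frac{1+|\mathbb Ee^{2i\ell\vartheta}|^2}2\le1-\frac{\lambda^2}{1000}.$$
Hence $\eta\le\exp(-L^{1-1/k}/32000)$. Also $\mu\ge e^{-1/16}/2>0.46$, so $\mu/2>1/9$. Apply Lemma 5.2. ■

For affine guards, we replace plane rotations by the classical anticommuting matrices of a Clifford algebra.

**Theorem 5.5.** *Let $L=m^2$, $n=2^{m+1}(L+1)$ and $\varepsilon=3^{-m}$. Consider the bounded $n$-state SWFAs over $[-1,1]$ with affine guards and total degree $m$. Every SQ algorithm that learns them to error $\varepsilon$ with probability at least $2/3$ has cost $m^{\Omega(m)}=L^{\Omega(\log(1/\varepsilon))}$, even with noise-free labels. In particular, its cost is not polynomial in $n$, $L$ and $1/\varepsilon$.*

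*Proof:* Let $m\ge2$ and $K=2^m$. With $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, put
$$\Gamma_a=Z^{\otimes(a-1)}\otimes X\otimes I^{\otimes(m-a)}\qquad(1\le a\le m).$$
These matrices are symmetric, square to $I$, and anticommute. Take $d=m$ blocks of $m$ letters. For a block $z\ne0$, let
$$A(z)=\frac{|z|}{\sqrt m},\qquad U(z)=\frac1{|z|}\sum_az[a]\,\Gamma_a,$$
where $|z|$ is the Euclidean norm. Then $U(z)$ is orthogonal, and (5.1) holds with $c(z,z')=z^\top z'/(|z||z'|)$.

The product $A(z)U(z)$ is linear in $z$. An SWFA can apply it to a vector by carrying that vector and a running sum through the block. This takes $2K$ states per position and affine guards.

By symmetry, $z/|z|$ has covariance $I/m$, so $\mathbb Ec^2=1/m$. The base of the power in (5.2) has modulus at most 1. Hence $G_\ell(c)^2\le c^2+1/(K-1)$ for $\ell\ge1$, and so $\eta\le(2/m)^{m/2}$. Also $\mu=6^{-m}$ and $\varepsilon^2\le\mu/2$. Lemma 5.2 bounds the cost from below by
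$$\tfrac23(m/2)^{m/2}-64\cdot36^m=m^{\Omega(m)},$$
whereas $n$, $L$ and $1/\varepsilon$ are all $2^{O(m)}$. ■

### 5.4 Cryptographic Hardness

With slightly noisy labels, the hardness for quadratic guards extends to all polynomial-time algorithms. We use the following form of the learning with errors (LWE) assumption of Regev [19]. Micciancio [16] reduces LWE with uniform secrets to LWE with secrets of this kind.

**Assumption 1.** *For every polynomial $M=M(d)$, there are a polynomially bounded modulus $q\ge M$ and a distribution of integer errors $e$, with $|e|\le q/M$ except with negligible probability, for which the following holds. No polynomial-time algorithm distinguishes with constant advantage $M$ samples $(a,\ a^\top s+e\bmod q)$ from $M$ uniform pairs. Here $s$ is uniform on $\{\pm1\}^d$, and each $a$ is uniform on $\mathbb Z_q^d$.*

Hiding a linear form inside a cosine follows Song et al. [20]. They also show that lattice methods can defeat such constructions when the noise is exponentially small.

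**Theorem 5.6.** *Fix $C\ge1$, and let the label noise be Gaussian with standard deviation $\sigma=L^{-C}$. Under Assumption 1, no polynomial-time algorithm with polynomial-time evaluable hypotheses learns bounded SWFAs over $[-1,1]$, with $2(L+1)$ states and quadratic guards, to error $1/3$ with probability at least $2/3$.*

Here time is measured in bit operations, and real numbers are read to polynomial precision.

*Proof:* Let $L=d^3$, and use Lemma 5.3 with $k=2$. Split $w$ into $d$ blocks of $d^2$ letters. Let $\Theta_j$ be the sum of $\vartheta$ over block $j$, and let $A(w)=\prod_tA(x_t)$. For $s\in\{\pm1\}^d$, put
$$f_s(w)=A(w)\cos\Big(\sum_js_j\Theta_j\Big).$$
This is the real part of a product of quadratic polynomials, one for each letter. So it is an SWFA of the stated kind.

By the second property in Lemma 5.3 and Parseval's identity, $\sum_j|\mathbb Ee^{ij\vartheta}|^2\le2\pi/\lambda$. By the third property, the squared moduli of the nonconstant Fourier coefficients of $\Theta_1$ therefore sum to at most
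$$\frac{2\pi}\lambda\Big(1-\frac{\lambda^2}{500}\Big)^{2d^2-2}=e^{-\Omega(\sqrt d)}.$$
Thus each $\Theta_j\bmod2\pi$ is negligibly far from uniform in total variation.

Given a pair $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$, draw block $j$ repeatedly until $\Theta_j\bmod2\pi$ lies in $[2\pi a_j/q,\ 2\pi(a_j+1)/q)$. This takes $O(q)$ trials in expectation. The resulting string $w$ is negligibly far from uniform. Put $y_0=A(w)\cos(2\pi b/q)$, and label $w$ by $y_0$ plus Gaussian noise.

Suppose that a learner uses $T=\operatorname{poly}(d)$ examples, and choose $M\ge1000(d+1)(T+d)/\sigma$. If the pairs are LWE samples, then except with negligible probability,
$$|y_0-f_s(w)|\le2\pi(d+1)/M .$$
Gaussians of standard deviation $\sigma$ whose means differ by $t$ are within total variation distance $t/\sigma$. So our dataset is within distance $0.01$ of a genuine dataset for $f_s$. With probability at least $0.65$, the hypothesis $h$, clipped to $[-1,1]$, then satisfies $\mathbb E(h(w)-y_0)^2<0.13$ on fresh pairs.

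If the pairs are uniform, then $b$ is independent of $w$, and every $h$ has $\mathbb E(h(w)-y_0)^2\ge e^{-1/16}/2>0.46$. Testing $h$ on $d$ fresh pairs distinguishes the two cases, contrary to Assumption 1. ■

Table 5.1 collects the results.

**Table 5.1:** Learning bounded SWFAs from uniformly random strings of length $L$, with constant confidence

| Letters | Guards | Upper bound | SQ lower bound |
|---|---|---|---|
| Disk | Any degree | $\operatorname{poly}(n,L,1/\varepsilon)$ | — |
| Interval | Affine | $L^{O(\log(1/\varepsilon))}$ | $L^{\Omega(\log(1/\varepsilon))}$ for the parameters of Theorem 5.5 |
| Interval | Fixed degree $k\ge2$ | $\exp(O(L^{1-1/k}\log L))$ for $\varepsilon=1/3$ | $\exp(\Omega(L^{1-1/k}))$ for $\varepsilon=1/3$, $n=2(L+1)$ |

## Chapter 6. Conclusion and Future Work

We studied the static-dataset problem left open in [21], for bounded SWFAs with polynomial guards and uniformly random letters. Over the complex disk, squared labels can replace membership queries, and every such automaton is learnable in polynomial time. Over a real interval, no SQ algorithm achieves this, even for affine guards. For every fixed degree $k\ge2$ and error $1/3$, we determined the logarithm of the worst-case SQ cost up to a factor $O(\log L)$.

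Several questions remain. The exponents in Theorem 4.1 are large, and we have not tested the algorithm experimentally. Its hypothesis is acyclic and is only guaranteed at the sampled length, so extrapolation to longer strings would need further assumptions. We also do not treat dependent letters, or noise that depends on the string. Finally, the automata in Theorem 5.5 have a number of states superpolynomial in $L$. The exact complexity for real affine guards when $n$ is polynomial in $L$ is open.

## References

[1] Alexandr Andoni, Rina Panigrahy, Gregory Valiant, and Li Zhang. Learning sparse polynomial functions. In *SODA*, 2014.

[2] Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[3] Kendall Atkinson and Weimin Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

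[4] Ainesh Bakshi, John Bostanci, William Kretschmer, Zeph Landau, Jerry Li, Allen Liu, Ryan O'Donnell, and Ewin Tang. Learning the closest product state. arXiv:2411.04283, 2024.

[5] Borja Balle and Mehryar Mohri. Spectral learning of general weighted automata via constrained matrix completion. In *NeurIPS*, 2012.

[6] Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[7] Stephen Butterworth. On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 7:536–541, 1930.

[8] Sitan Chen and Raghu Meka. Learning polynomials in few relevant dimensions. In *COLT*, 2020.

[9] Yilin Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[10] Marcus Cramer et al. Efficient quantum state tomography. *Nature Communications*, 1:149, 2010.

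[11] Amit Daniely and Gal Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[12] Hsin-Yuan Huang, Richard Kueng, and John Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16:1050–1057, 2020.

[13] Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[14] Michael Kearns and Leslie Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

[15] Nathan Linial, Yishay Mansour, and Noam Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[16] Daniele Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14(13):1–17, 2018.

[17] Ivan Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

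[18] Guillaume Rabusseau, Tianyu Li, and Doina Precup. Connecting weighted automata and recurrent neural networks through spectral learning. In *AISTATS*, 2019.

[19] Oded Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[20] Min Jae Song, Ilias Zadik, and Joan Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

[21] Kaito Suzuki. *Learning of Symbolic Weighted Finite Automata.* Master's thesis, Tohoku University, 2022.

[22] Kaito Suzuki, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. Query learning algorithm for symbolic weighted finite automata. In *ICGI 2020/21*, PMLR 153, pages 202–216, 2021.
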